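# Learning-based Histogram Query: Constantly Many Queries Suffice Exactly When the Star Number Is Finite

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A histogram query reports how many items in a chosen subset of a database are positive. With no prior knowledge, recovering $n$ binary labels takes $\Theta(n/\log n)$ queries [2, 3]. The manuscript [1] reduces this cost by assuming that a hypothesis from a class of VC dimension $d$ maps known side information to the labels. Its strongest claim, Theorem 8, is stated without proof: $O(d)$ non-adaptive queries recover all labels with probability tending to one as $n\to\infty$. This fails for singletons, where $d=1$ and every answer is 0 or 1. For thresholds, however, a single query suffices. We determine exactly which classes admit a bound independent of $n$. The answer is given by the *star number* $s$ of Hanneke and Yang [4].

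- **Three regimes.** For a fixed class and worst-case side information, exact recovery takes $\Theta(1)$ queries if $s<\infty$, $\Theta(\log n)$ if $d<s=\infty$, and $\Theta(n/\log n)$ if $d=\infty$. The upper bounds are deterministic and non-adaptive. The lower bounds allow randomness and adaptivity.
- **Agnostic labels.** Constantly many deterministic non-adaptive queries predict the labels within a constant factor of the best hypothesis's error exactly when $s<\infty$. For infinite classes with $s<\infty$, the infimum of the achievable factors is 2, when predictions may lie outside the class. For each fixed factor above 3, the worst-case number of queries is between $2^{\Omega(s)}$ and $2^{O(s\log s)}$.
- **The size of the constant.** Non-adaptive exact recovery with zero or vanishing error can require $\Omega(s)$ queries when $d\le3$, and $\Omega(s^2/\log s)$ queries in general. So the claim of [1] remains false even if $d$ is replaced by $s$.

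The closest general bound we know is $O(d\log n)$, which Kontonis, Ma and Tzamos [5] attain with adaptive yes/no region queries. The star number governs adaptive single-label queries [4]. Queries with binary answers cannot give a bound independent of $n$ for any infinite class. Our upper bounds combine a decomposition of bipartite graphs due to Atminas [6] with a way of comparing two linear orders by counting.

## 2 Main Results

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least two members. The side information is a known vector $\mathbf x\in\mathcal X^n$, with repetitions allowed, and $\mathcal H(\mathbf x)\subseteq\{0,1\}^n$ is the set of labelings that $\mathcal H$ induces on it. We identify binary vectors with subsets of $[n]$. Logarithms are base 2.

A query $S\subseteq[n]$ returns $\mathbf y(S)=\sum_{i\in S}y_i$. A non-adaptive scheme chooses $\mathbf Q\in\{0,1\}^{m\times n}$ from $\mathcal H$ and $\mathbf x$, and receives $\mathbf{Qy}$. Let $T_{\mathcal H}(n)$ be the least $m$ such that, for every $\mathbf x\in\mathcal X^n$, some such $\mathbf Q$ is injective on $\mathcal H(\mathbf x)$. Put $T_{\mathcal H}=\sup_nT_{\mathcal H}(n)$.

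A *star* of size $p$ consists of points $x_1,\dots,x_p$ and hypotheses $h_0,\dots,h_p$ such that, for $i,j\in[p]$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. The star number $s$ is the supremum of these sizes, and $1\le d\le s$. It is finite for thresholds and for decision stumps on finitely many features. It is infinite for intervals and half-planes.

A *matching* of size $p$ consists of $p$ points and $p$ hypotheses with $h_i(x_j)=1$ exactly when $i=j$. A *co-matching* is the same with 0 in place of 1. If $a$ and $b$ are their largest sizes, then

$$\max(a,b)-1\le s\le a+b. \tag{1}$$

For the first inequality, use one hypothesis as the center. For the second, split a star according to the labels of $h_0$ (see also [7, Lemma 21]).

### 2.1 Learning-based Query of Constant Size

Call a binary matrix a *chain* if its rows are nested as sets. Equivalently, it has no matching of size 2, which is the same as having no co-matching of size 2. The columns of a chain can be ordered so that every row is a prefix.

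**Lemma 1 (Atminas [6, Lemmas 2.4 and 2.10])** *Let $a,b\ge2$. Suppose a finite binary matrix has no matching larger than $a$ and no co-matching larger than $b$. Then its rows and its columns can each be split into $2ab$ possibly empty parts so that every resulting submatrix has no matching of size $a$ or has no co-matching of size $b$.*

**Corollary 2** *If $s<\infty$, the matrix with rows $\mathcal H(\mathbf x)$ and columns $[n]$ can be partitioned into $R\le(s+1)^{12s}$ rectangles $H_i\times X_i$, each of which is a chain.*

**Proof.** By (1), we may start with $a=b=s+1$. Apply Lemma 1 recursively to each piece until one of its two bounds equals 1. The depth is at most $2s-1$, and each step produces at most $(2ab)^2\le(s+1)^6$ pieces. ■

One count identifies a prefix of a known order. Here the order depends on the unknown labeling, so we must also compare prefixes of different orders.

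**Lemma 3 (Comparing Two Orders)** *Let $<_1$ and $<_2$ be linear orders on a finite set $Y$, and let $L\ge1$ be an integer. There is a partition $Y=Y_1\cup\dots\cup Y_L$ such that every prefix $P$ of $<_1$ and every prefix $P'$ of $<_2$ satisfy*

$$\sum_{l=1}^L\min\big\{|(P\setminus P')\cap Y_l|,\ |(P'\setminus P)\cap Y_l|\big\}\le\frac{|P\triangle P'|}{L}.$$

**Proof.** For $i\in Y$, define

$$\alpha(i)=|\{j:j\le_1i,\ j\ge_2i\}|,\qquad\beta(i)=|\{j:j\ge_1i,\ j\le_2i\}|,\qquad\rho(i)=\frac{\alpha(i)}{\alpha(i)+\beta(i)}.$$

Both sets contain $i$, so $0<\rho(i)<1$. Let $Y_l=\{i:(l-1)/L\le\rho(i)<l/L\}$.

Put $U=P\setminus P'$, $V=P'\setminus P$, $p=|U|$ and $q=|V|$. Let $i$ be the $u$-th element of $U$ under $<_1$. Everything counted by $\alpha(i)$ lies in $U$, so $\alpha(i)\le u$. All of $V\cup\{i\}$ is counted by $\beta(i)$, so $\beta(i)\ge q+1$. The symmetric argument applies to the $v$-th element $i'$ of $V$ under $<_2$. Hence

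$$\rho(i)\le\frac{u}{u+q+1},\qquad\rho(i')\ge\frac{p+1}{p+1+v}.$$

In particular, every value of $\rho$ on $U$ is smaller than every value on $V$. So at most one part meets both sets.

Suppose this part contains at least $t\ge1$ elements of each. Then it contains such $i$ and $i'$ with $u\le p-t+1$ and $v\le q-t+1$, which gives

$$\frac1L>\rho(i')-\rho(i)\ge\frac{t}{p+q+2-t}.$$

Thus $tL<p+q+1$, and so $tL\le p+q$. ■

For a partition $\mathcal P$ of $[n]$, write $\|\mathbf z\|_{\mathcal P}=\sum_{Y\in\mathcal P}|\mathbf z(Y)|$. For arbitrary labels $\mathbf y\in\{0,1\}^n$, let

$$\operatorname{opt}(\mathbf y)=\min_{\mathbf u\in\mathcal H(\mathbf x)}\|\mathbf y-\mathbf u\|_1.$$

**Algorithm 1** Chain-based Histogram Query (ChainHQ)

> **Input:** $\mathbf x$, $\mathcal H$, an integer $L\ge3$.
> **Output:** A labeling $\hat{\mathbf y}\in\mathcal H(\mathbf x)$.
>
> 1. Take the rectangles of Corollary 2. Order each $X_i$ so that the rows of $H_i\times X_i$ are prefixes.
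> 2. For all $i,j\in[R]$, apply Lemma 3 to the two orders on $X_i\cap X_j$, obtaining parts $Y_{ij1},\dots,Y_{ijL}$.
> 3. Query all the sets $Y_{ijl}$.
> 4. For $\mathbf u,\mathbf v\in\mathcal H(\mathbf x)$, let $\mathcal P_{\mathbf{uv}}=\{Y_{ijl}:\mathbf u\in H_i,\ \mathbf v\in H_j,\ l\in[L]\}$. Define $N(\mathbf z)=\max_{\mathbf u,\mathbf v}\|\mathbf z\|_{\mathcal P_{\mathbf{uv}}}$.
> 5. Output a minimizer of $N(\mathbf y-\hat{\mathbf y})$ over $\hat{\mathbf y}\in\mathcal H(\mathbf x)$.

**Theorem 4 (Achievability under Finite Star Number)** *If $s<\infty$, ChainHQ makes at most $L(s+1)^{24s}$ deterministic non-adaptive queries. For every $\mathbf y\in\{0,1\}^n$, its output satisfies*

$$\|\hat{\mathbf y}-\mathbf y\|_1\le\Big(3+\frac4{L-2}\Big)\operatorname{opt}(\mathbf y).$$

*In particular, it recovers realizable labels exactly.*

**Proof.** There are at most $LR^2$ queries. The sets $X_i$ with $\mathbf u\in H_i$ partition $[n]$, so each $\mathcal P_{\mathbf{uv}}$ is a partition of $[n]$. Therefore $N$ is a seminorm with $N\le\|\cdot\|_1$. It depends on $\mathbf z$ only through $\mathbf{Qz}$, so Step 5 uses only the answers.

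For binary $\mathbf u,\mathbf v$ and any partition $\mathcal P$,

$$\|\mathbf u-\mathbf v\|_1-\|\mathbf u-\mathbf v\|_{\mathcal P}=2\sum_{Y\in\mathcal P}\min\big\{|(\mathbf u\setminus\mathbf v)\cap Y|,\ |(\mathbf v\setminus\mathbf u)\cap Y|\big\}. \tag{2}$$

If $\mathbf u\in H_i$ and $\mathbf v\in H_j$, their restrictions to $X_i\cap X_j$ are prefixes of the two orders. Summing Lemma 3 over these sets gives

$$N(\mathbf u-\mathbf v)\ge\|\mathbf u-\mathbf v\|_{\mathcal P_{\mathbf{uv}}}\ge(1-2/L)\|\mathbf u-\mathbf v\|_1\qquad\text{for all }\mathbf u,\mathbf v\in\mathcal H(\mathbf x). \tag{3}$$

Let $\mathbf u^*$ attain $\operatorname{opt}(\mathbf y)$. By Step 5, $N(\hat{\mathbf y}-\mathbf u^*)\le2N(\mathbf y-\mathbf u^*)\le2\operatorname{opt}(\mathbf y)$. By (3), $\|\hat{\mathbf y}-\mathbf u^*\|_1\le\frac{2L}{L-2}\operatorname{opt}(\mathbf y)$. The triangle inequality finishes the proof. ■

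**Theorem 5 (The Three Regimes of Histogram Query)** *For every fixed class $\mathcal H$,*

$$T_{\mathcal H}(n)=\begin{cases}\Theta(1)&\text{if }s<\infty,\\ \Theta(\log n)&\text{if }s=\infty\text{ and }d<\infty,\\ \Theta(n/\log n)&\text{if }d=\infty.\end{cases}$$

*The lower bounds also hold for adaptive randomized schemes with success probability $2/3$.*

**Proof.** The first case is Theorem 4 with $L=3$. At least one query is needed because $|\mathcal H|\ge2$.

In the second case, Sauer's lemma gives $|\mathcal H(\mathbf x)|\le(n+1)^d$. A uniformly random query separates two given labelings with probability at least $1/2$. By a union bound over pairs, $\lceil2d\log(n+1)\rceil$ queries suffice.

Conversely, take a star of size $n$. On its $n+1$ labelings, every query has at most three possible answers. A deterministic adaptive scheme with $m$ queries is therefore correct on at most $3^m$ of them. By averaging, a randomized scheme needs $3^m\ge\frac23(n+1)$.

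In the third case, the same argument on a shattered set gives $(n+1)^m\ge\frac23\,2^n$. The upper bound is the coin-weighing theorem: some binary matrix with $O(n/\log n)$ rows is injective on $\{0,1\}^n$ [3]. ■

### 2.2 Agnostic Learning-based Query of Constant Size

In the agnostic scheme of [1], learning supplies a prediction whose mistakes are sparse. We now ask how sparse they can be made with boundedly many queries.

A deterministic non-adaptive scheme has *factor* $C$ if, for all $n$, $\mathbf x$ and $\mathbf y\in\{0,1\}^n$, it outputs $\hat{\mathbf y}\in\{0,1\}^n$ with $\|\hat{\mathbf y}-\mathbf y\|_1\le C\operatorname{opt}(\mathbf y)$. The output need not lie in $\mathcal H(\mathbf x)$. Let $C_{\mathcal H}$ be the infimum of the factors achievable with a number of queries independent of $n$.

**Theorem 6 (Optimal Agnostic Factor)** *If $\mathcal H$ is finite, then $C_{\mathcal H}=1$. If $\mathcal H$ is infinite and $s<\infty$, then $C_{\mathcal H}=2$. If $s=\infty$, then $C_{\mathcal H}=\infty$.*

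**Proof.** Any finite factor forces exact recovery of realizable labels, so the last statement follows from Theorem 5.

*Finite classes.* Query $[n]$ and the positive set of each hypothesis. The answers determine every distance $\|\mathbf y-h(\mathbf x)\|_1$, which gives factor 1. Conversely, against $m$ queries, repeat one point $2^m+1$ times. Two columns of $\mathbf Q$ coincide. Flipping either of these two labels in $h(\mathbf x)$ gives indistinguishable vectors at distance 2, each with $\operatorname{opt}\le1$. Hence the factor is at least 1.

*Infinite classes with $s<\infty$: lower bound.* If every rectangle in Corollary 2 has at most $D$ distinct rows, then $|\mathcal H(\mathbf x)|\le(D+1)^R$. Since $\mathcal H$ is infinite, it therefore contains arbitrarily long chains. So for $D=2\cdot4^m+1$ there are points $x_1,\dots,x_D$ and hypotheses $h_0,\dots,h_D$ with $h_t(x_j)=1$ exactly when $j\le t$.

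List each point twice. Some three indices $i<j<l$ have the same ordered pair of columns in $\mathbf Q$. Obtain $\mathbf y$ from $h_{j-1}$ by turning on the first copy of $x_l$. Obtain $\mathbf y'$ from $h_j$ by turning off the second copy of $x_i$. Then $\mathbf{Qy}=\mathbf{Qy}'$, both vectors have $\operatorname{opt}\le1$, and their distance is 4. Hence the factor is at least 2.

*Infinite classes with $s<\infty$: upper bound.* Fix $0<\epsilon<1$, and set

$$m_0=3(s+1)^{24s},\qquad K=(1+24/\epsilon^2)^{m_0},\qquad L=\lceil8K^2/\epsilon^2\rceil.$$

Let $\mathcal P$ be the partition of $[n]$ generated by the queries of ChainHQ with this $L$, and query all its parts. Their number depends only on $s$ and $\epsilon$. Since $\mathcal P$ refines every $\mathcal P_{\mathbf{uv}}$, (3) gives

$$\|\mathbf u-\mathbf v\|_{\mathcal P}\ge(1-2/L)\|\mathbf u-\mathbf v\|_1\ge\frac{\|\mathbf u-\mathbf v\|_1}{1+\epsilon}\qquad\text{for all }\mathbf u,\mathbf v\in\mathcal H(\mathbf x). \tag{4}$$

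Let $k=\min_{\mathbf u\in\mathcal H(\mathbf x)}\|\mathbf y-\mathbf u\|_{\mathcal P}$, attained at $\mathbf u_0$. Then $k\le\operatorname{opt}(\mathbf y)$. By (4), the set

$$\mathcal B=\{\mathbf u\in\mathcal H(\mathbf x):\|\mathbf y-\mathbf u\|_{\mathcal P}\le k/\epsilon\}$$

has Hamming diameter at most $4k/\epsilon$. Choose a maximal $\mathcal N\subseteq\mathcal B$ that contains $\mathbf u_0$ and has pairwise Hamming distances greater than $\epsilon k$.

We claim that $|\mathcal N|\le K$. This is clear if $k=0$. Otherwise, the seminorm of ChainHQ with parameter 3 defines a normed space of dimension at most $m_0$. In it, $\mathcal N$ is $(\epsilon k/3)$-separated and lies in a ball of radius $4k/\epsilon$. Comparing volumes proves the claim.

For each pair $\mathbf u,\mathbf v\in\mathcal N$ and each $Y\in\mathcal P$, mark the smaller of the two sets in (2). By (2) and (4), the set $E$ of marked items satisfies

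$$|E|\le K^2\cdot\frac{4k}{\epsilon L}\le\epsilon k.$$

On each $Y\setminus E$, the members of $\mathcal N$ are nested, so they are prefixes of one order. Let $\hat{\mathbf y}$ be the prefix of length $\min\{\mathbf y(Y),|Y\setminus E|\}$ there, and let it be zero on $E$. For $\mathbf u\in\mathcal N$, the vectors $\hat{\mathbf y}$ and $\mathbf u$ differ on at most $|\mathbf y(Y)-\mathbf u(Y)|+2|Y\cap E|$ items of $Y$. Thus

$$\|\hat{\mathbf y}-\mathbf u\|_1\le\|\mathbf y-\mathbf u\|_{\mathcal P}+2\epsilon k\qquad\text{for all }\mathbf u\in\mathcal N. \tag{5}$$

Let $\mathbf u^*$ attain $\operatorname{opt}=\operatorname{opt}(\mathbf y)$. If $\mathbf u^*\in\mathcal B$, apply (5) to a member of $\mathcal N$ within distance $\epsilon k$ of it. This gives $\|\hat{\mathbf y}-\mathbf u^*\|_1\le\operatorname{opt}+4\epsilon k$. Otherwise $k<\epsilon\operatorname{opt}$, and (4) and (5) applied with $\mathbf u_0$ give

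$$\|\hat{\mathbf y}-\mathbf u^*\|_1\le3k+(1+\epsilon)(k+\operatorname{opt})\le(1+6\epsilon)\operatorname{opt}.$$

In both cases $\|\hat{\mathbf y}-\mathbf y\|_1\le(2+6\epsilon)\operatorname{opt}$. ■

For each fixed factor above 3, Theorem 4 uses $2^{O(s\log s)}$ queries. This is optimal up to the $\log s$ in the exponent.

**Theorem 7 (Converse Bound on Agnostic Query)** *For all large $s$, there is a class of star number at most $s$ for which no deterministic non-adaptive scheme with at most $2^{s/50}$ queries has factor $2^{s/50}$.*

**Proof.** Let $n=2^{\lfloor s/12\rfloor}$, so that $n^{1/4}\ge2^{s/50}$ for large $s$. Let $\mathcal H$ consist of $n$ independent uniform subsets of $[n]$, and let $\mathbf x$ list the domain.

With probability $1-o(1)$, all pairwise distances are at least $n/4$. Put $q=3\log n$. A constant $q\times q$ submatrix exists with probability at most $2n^{2q}2^{-q^2}=o(1)$. Every matching or co-matching of size $2q$ contains one. So by (1), the star number is below $4q\le s$ with probability $1-o(1)$.

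Let $m=\lfloor n^{1/4}\rfloor$ and $\lambda=m\ln(n+1)$. For each $\mathbf Q$ with $m$ rows, fix a largest set $F_{\mathbf Q}\subseteq\{0,1\}^n$ on which the answers are constant. Its density is at least $e^{-\lambda}$.

Let $f$ be the distance from a uniform vector to $F_{\mathbf Q}$. By the bounded differences inequality, each one-sided deviation of $f$ by $t$ from its mean has probability at most $e^{-2t^2/n}$. Since $\mathbb P\{f=0\}\ge e^{-\lambda}$, we get $\mathbb Ef\le\sqrt{n\lambda/2}$. Hence

$$\mathbb P\{f>r\}\le e^{-\lambda},\qquad r=\sqrt{2n\lambda}.$$

So the probability that some $F_{\mathbf Q}$ has fewer than two hypotheses within distance $r$ is at most

$$2^{mn}\cdot n\,(n+1)^{-m(n-1)}=o(1).$$

Fix a class that avoids all these bad events. For every $\mathbf Q$, there are $\mathbf y,\mathbf y'\in F_{\mathbf Q}$ with $\operatorname{opt}\le r$ and $\|\mathbf y-\mathbf y'\|_1\ge n/4-2r$. They receive the same output, so the factor is at least $n/(8r)-1$. Since $r=O(n^{5/8}\sqrt{\log n})$, this exceeds $n^{1/4}$ for large $n$. ■

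### 2.3 Converse Bounds for Exact Recovery

We return to realizable labels. As a benchmark, we first bound the cost of the random queries of [1] when a fixed failure probability is tolerated.

**Proposition 8 (Random Queries)** *Let $s<\infty$, $0<\delta<1$ and $\mathbf y\in\mathcal H(\mathbf x)$. A uniformly random $\mathbf Q$ with $m\ge3d\log(2es/d)+3\log(2/\delta)$ rows determines $\mathbf y$ with probability at least $1-\delta$.*

**Proof.** Consider the sets $\mathbf u\triangle\mathbf y$ of size at most $k$, for $\mathbf u\in\mathcal H(\mathbf x)$. As in [4], take a minimal subfamily with the same union. Each member has a private element, and these elements form a star. The union therefore has size at most $sk$, and by Sauer's lemma there are at most $(esk/d)^d$ such $\mathbf u$.

If $2^j\le\|\mathbf u-\mathbf y\|_1<2^{j+1}$, the difference of the answers to a random query is a shifted binomial variable. It vanishes with probability at most $\min\{1/2,2^{-j/2}\}\le2^{-(j+1)/3}$. The failure probability is thus at most

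$$(es/d)^d\sum_{j\ge0}2^{-(j+1)(m/3-d)}\le\delta.\qquad■$$

For fixed $\delta$, this is $O(s)$ queries, and $O(\log s)$ when $d$ is bounded. Theorem 8 of [1] asks for more, namely that the failure probability vanish. That requirement is essentially deterministic.

**Lemma 9 (Vanishing Error)** *Suppose a randomized non-adaptive scheme uses a fixed number $m$ of queries, and its worst-case failure probability on realizable labels tends to 0 as $n\to\infty$. Then $T_{\mathcal H}\le m+1$.*

**Proof.** Given $\mathbf x$ of length $n_0$, append copies of $x_1$ until the failure probability is below $2^{-n_0}$. There are at most $2^{n_0}$ labelings, so one matrix decodes them all. Each of its answers is a count on the original items plus a known multiple of $y_1$. One more query supplies $y_1$. ■

Neither bound from Proposition 8 survives this requirement.

**Theorem 10 (Converse Bound in VC Dimension Three)** *For every integer $A\ge2$, there is a finite class with $d\le3$, $s\le2A$ and $T_{\mathcal H}=A$.*

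**Proof.** Let $B=A^A$ and $W=\{0,\dots,B\}^A$, and let $M$ be large. The domain is $[A]\times[(A+1)M]\times[B]$. Put $\ell_a(p)=p_1+ap_2$ for $p\in\mathbb R^2$. For $p\in[M]^2$ and $w\in W$, define

$$h_{p,w}(a,i,b)=1\iff i<\ell_a(p),\ \text{ or }\ i=\ell_a(p)\text{ and }b\le w_a.$$

Independently for each $p$, choose a uniform pair of distinct vectors $w_p,w'_p\in W$. The class consists of all $h_{p,w_p}$ and $h_{p,w'_p}$.

*Star number.* For each $a$, the class is a chain on the points with first coordinate $a$. Hence $A$ counts determine the labels. Also, a matching or co-matching has at most one point for each $a$, so $s\le2A$ by (1).

*VC dimension.* Fix four domain points. Associate with $(a,i,b)$ the half-plane $\{\ell_a>i+\eta(b-\frac12)\}$, where $\eta>0$ is small. Call the point *tight* at $p$ if $i=\ell_a(p)$.

Suppose the tight points among the four have at most two values of $a$. Choose $v\in\mathbb R^2$ with $\ell_a(v)=w_a$ for these values. For small $\eta$, the point $p+\eta v$ avoids the four boundary lines, and its half-plane pattern equals the pattern of $h_{p,w}$. One $\eta$ works for all the finitely many pairs $(p,w)$. Four lines have at most 11 cells, so these hypotheses give at most 11 patterns.

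Every other $p$ has three tight points with distinct values of $a$. Two such triples share two points, and those determine $p$. So there is at most one such $p$, and it contributes two patterns. As $13<16$, the four points are not shattered.

*Queries.* Let $\mathbf x$ list the domain, so $n=A(A+1)BM$. Fix $\mathbf Q$ with $A-1$ rows. For a given $p$, the labelings $h_{p,w}$ are distinct and agree outside $AB$ items. The number of answer vectors they produce is at most

$$(AB+1)^{A-1}<(B+1)^A=|W|.$$

So the pair chosen at $p$ collides with probability at least $|W|^{-2}$, independently over $p$. The probability that some $\mathbf Q$ is injective is therefore at most $2^{An}(1-|W|^{-2})^{M^2}$. This tends to 0 as $M\to\infty$. ■

Without a bound on $d$, the cost can be nearly quadratic in $s$. The next construction was suggested by lower bounds for finding a support element from a sketch with small failure probability [8]. The proof does not use those results.

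**Theorem 11 (Superlinear Converse Bound)** *For all large $s$, there is a finite class of star number at most $s$ with $T_{\mathcal H}=\Omega(s^2/\log s)$.*

**Proof.** Let $k=\lfloor s/1024\rfloor$. The set of *types* is $\Gamma=[k]\times[2^k]$, and the set of *words* is $Z=[2^k]^k$. For $z\in Z$ and $J\subseteq[k]$, put $z_J=\{(j,z_j):j\in J\}\subseteq\Gamma$.

Let $G=2^{4k}$ and $r=64k$. For each index $\pi=(g,J)$ with $g\in[G]$ and $J\subseteq[k]$, choose a set $S_\pi\subseteq\Gamma$ so that the following hold.

- **(P1)** Whenever $z_J\cap z'_J=\emptyset$, at least $4^k/2$ values of $g$ satisfy $z_J\cap S_{g,J}=\emptyset$ and $z'_J\subseteq S_{g,J}$.
- **(P2)** For every set $F$ of $r$ types, fewer than $r$ indices $\pi$ satisfy $\min\{|F\cap S_\pi|,|F\setminus S_\pi|\}\le k$.

Independent uniform sets work for large $k$. In (P1), the expected number of suitable $g$ is at least $4^k$. By Chernoff's bound, (P1) fails with probability at most $2^{k+2k^2}e^{-4^k/8}$. In (P2), each index satisfies the inequality with probability at most $2e^{-r/8}$, by Hoeffding's bound. So (P2) fails with probability at most $(2^{5k}\cdot k2^k\cdot2e^{-8k})^r$. Both bounds tend to 0.

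*The class.* Enumerate all tuples in $Z^G$ as $(z^{t,g})_{g\in[G]}$ for $t\in[M]$, where $M=|Z|^G$. The domain is $[M]\times\Gamma$, and we call $\{t\}\times\Gamma$ *block* $t$. For every $\pi=(g,J)$, every $S\in\{S_\pi,\Gamma\setminus S_\pi\}$ and all $t<t'$, include two hypotheses. Their positive types in block $\tau$ are as follows.

| | $\tau<t$ | $\tau=t$ | $t<\tau<t'$ | $\tau=t'$ | $\tau>t'$ |
|---|---|---|---|---|---|
| $h$ | $\Gamma$ | $S$ | $S$ | $S$ | $\emptyset$ |
| $h'$ | $\Gamma$ | $S\cup z^{t,g}_J$ | $S$ | $S\setminus z^{t',g}_J$ | $\emptyset$ |

*Star number.* Suppose there is a matching or co-matching of size $8r$. Its points have distinct types, because the positive set of every hypothesis shrinks as $\tau$ grows.

The hypotheses with a given $(\pi,S)$ form a chain on $[M]\times S$ and a chain on its complement. So at most two of them occur, and each $\pi$ occurs at most four times. Keep $2r$ point–hypothesis pairs with distinct indices $\pi$, and sort them by the blocks of their points.

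For a matching, let $F$ be the set of types of the first $r$ points. Each of the last $r$ hypotheses is positive at its own point, so that point and the first $r$ points all lie in blocks at most its $t'$. In these blocks the hypothesis is positive on $S\setminus z^{t',g}_J$. It is negative on the first $r$ points, so $|F\cap S|\le k$. This contradicts (P2).

For a co-matching, let $F$ be the set of types of the last $r$ points. Each of the first $r$ hypotheses is negative at its own point, so the last $r$ points lie in blocks at least its $t$. There its positive types lie in $S\cup z^{t,g}_J$. Hence $|F\setminus S|\le k$, which again contradicts (P2).

By (1), the star number is below $16r\le s$.

*Queries.* Let $\mathbf x$ list the domain. Suppose $\mathbf Q$ has $m\le(k^2-1)/\log(k+1)$ rows, so that $(k+1)^m\le|Z|/2$. Some set $I$ of at least $2^{-m|\Gamma|}M$ blocks share the same submatrix $\mathbf Q^*\in\{0,1\}^{m\times\Gamma}$.

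Put $Z_g=\{z^{t,g}:t\in I\}$. Since $|I|\le\prod_g|Z_g|$,

$$\sum_g|Z\setminus Z_g|\le|Z|\sum_g\ln\frac{|Z|}{|Z_g|}\le m|\Gamma||Z|\le k^32^k|Z|. \tag{6}$$

The map $z\mapsto\mathbf Q^*z_{[k]}$ takes at most $(k+1)^m\le|Z|/2$ values. We can therefore choose $|Z|/4$ disjoint pairs $(z,z')$ of distinct words with equal images. For each pair, let $J=\{j:z_j\ne z'_j\}$. Then $z_J$ and $z'_J$ are nonempty and disjoint, and $\mathbf Q^*z_J=\mathbf Q^*z'_J$.

Property (P1) supplies at least $4^k|Z|/8$ triples $(g,z,z')$ from these pairs. Each $(g,\tilde z)$ with $\tilde z\notin Z_g$ belongs to at most one triple. For large $k$ we have $4^k/8>k^32^k$, so by (6) some triple has $z,z'\in Z_g$.

Choose $t,t'\in I$ with $z^{t,g}=z$ and $z^{t',g}=z'$. These blocks differ because $z\ne z'$. If $t<t'$, take $S=S_{g,J}$. Otherwise, exchange $(t,z)$ with $(t',z')$ and take $S=\Gamma\setminus S_{g,J}$. In either case $z_J\cap S=\emptyset$ and $z'_J\subseteq S$. The corresponding hypotheses $h\ne h'$ satisfy

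$$\mathbf Q\big(h'(\mathbf x)-h(\mathbf x)\big)=\mathbf Q^*z_J-\mathbf Q^*z'_J=\mathbf 0.$$

So $\mathbf Q$ is not injective, and $T_{\mathcal H}>(k^2-1)/\log(k+1)$. ■

**Remark 12** *Theorems 5 and 6 settle the growth in $n$ and the optimal agnostic factor for every class. The worst-case constant for exact recovery is not settled: it lies between $\Omega(s^2/\log s)$ and $s^{O(s)}$, and we do not know whether it is polynomial in $s$. All bounds here count queries, and we make no claim about efficient decoding.*
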